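\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ob}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\i}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Wave equation with hyperbolic boundary condition on obstacles:\\
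cubic decay, trapped rays and the asymptotic constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the wave equation in a smooth bounded domain, coupled to a second wave equation on the boundary of an obstacle and damped by a Robin feedback on the rest of the boundary, which is assumed to avoid the convex hull of the obstacle. Under multiplier conditions that force the obstacle to be one strictly convex body, Vanspranghe proved that strong solutions decay like $t^{-1/2}$. We show that the sharp rate is $t^{-3}$. It remains so for several strictly convex bodies, although rays are then trapped, provided that no line meets three of them and that a weak exterior resolvent bound holds; in the plane this bound is automatic. The upper bound also holds for connected nontrapping planar obstacles. For one strictly convex planar obstacle, under a non-return condition on tangent rays that holds for generic strictly convex outer boundaries, we find the exact constant in front of $t^{-3}$. It depends only on the ratio of the affine perimeter of the obstacle to its perimeter.
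\end{abstract}

{\small\textbf{Keywords.} Boundary stabilization, dynamic boundary conditions, resolvent estimates, diffraction, operator semigroups.}

\section{Introduction and main results}

\subsection{Background}

Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain whose boundary $\Gamma$ is the disjoint union of two non-empty closed sets $\Gamma_0$ and $\Gamma_1$. Given $\alpha>0$, we are concerned with the system
\begin{subequations}\label{eq:sys}
\begin{align}
&\partial_{tt}u-\Delta u=0&&\text{in }\Omega\times(0,+\infty),\\
&\partial_{tt}u-\Delta_\Gamma u=-\partial_\nu u&&\text{on }\Gamma_0\times(0,+\infty),\\
&\partial_\nu u+u=-\alpha\partial_tu&&\text{on }\Gamma_1\times(0,+\infty),
\end{align}
\end{subequations}
where $\nu$ is the outward unit normal and $\Delta_\Gamma$ is the Laplace--Beltrami operator. A wave running along $\Gamma_0$ can lose energy only by radiating into $\Omega$.

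Vanspranghe \cite{Van22} proved that \eqref{eq:sys} is semi-uniformly stable. His main theorem gives the decay rate $t^{-1/2}$ for the energy norm of strong solutions when some vector field $h\in\mathcal C^2(\overline\Omega)^d$, with Jacobian matrix $J_h$, satisfies for some $\rho>0$
\begin{equation}\label{eq:mult}
J_h\xi\cdot\xi\ge\rho|\xi|^2\ \text{ in }\overline\Omega,\qquad
h=(h\cdot\nu)\nu,\ \ h\cdot\nu\le0\ \text{ on }\Gamma_0,\qquad
h\cdot\nu>0\ \text{ on }\Gamma_1 .
\end{equation}
We know of no better published rate for \eqref{eq:sys}. The closest later work is that of Parada and Vanspranghe \cite{PV25}, who put the damping on $\Gamma_0$ and a Dirichlet condition on $\Gamma_1$. For that system they obtain the rate $t^{-1/2}$ under geometric control and show that the exponent is optimal in the disk. Logarithmic decay with Ventcel boundary conditions is due to Buffe \cite{Buf17}, and observability in an annulus with a dynamic inner boundary is studied in \cite{BDEM22}.

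We improve the theorem of \cite{Van22} in three respects.
\begin{enumerate}
\item Under \eqref{eq:mult}, the rate $t^{-1/2}$ becomes $t^{-3}$, with a matching lower bound.
\item The geometric hypotheses are weakened. They now allow nonconvex planar obstacles (for the upper bound), and families of convex obstacles for which geometric control from $\Gamma_1$ fails.
\item For a strictly convex planar obstacle whose tangent rays almost never return tangentially, the two-sided bound becomes an asymptotic formula.
\end{enumerate}

Like \cite{Van22}, we work in the frequency domain. We show that a boundary wave of frequency $\om$ emits energy along its tangent lines at a rate proportional to $(\kappa/\om)^{1/3}$, where $\kappa$ is the normal curvature, and we then follow this energy to $\Gamma_1$.

\medskip
\noindent\textbf{Notation.} For functions, $\|\cdot\|$ and $\ip\cdot\cdot$ are the $L^2$ norm and scalar product, and the domain is shown as a subscript when needed. For states and operators on them, $\|\cdot\|$ refers to the energy space. The frequency $\om$ is large, and constants in $\lesssim$ and $O(\cdot)$ do not depend on it. We set
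\[
P=\Delta+\om^2,\qquad Q=\Delta_\Gamma+\om^2,\qquad
\nn u_U^2=\|\nabla u\|_U^2+\om^2\|u\|_U^2,\qquad \nn u=\nn u_\Omega .
\]
A \emph{strictly convex body} is a compact convex set with smooth boundary and positive principal curvatures. The unit tangent bundle of a hypersurface $\Sigma$ is $\mathbb S\Sigma$, and we identify $T\Sigma$ with $T^*\Sigma$.

\subsection{Main statements}

Let $\H$ be the energy space and $\{\S_t\}$ the contraction semigroup of \eqref{eq:sys}, with generator $-\A$; see Subsection~\ref{sec:prel}. The number $\|\S_t\A^{-1}\|$ is the best constant $K$ in the inequality $\|\S_tX\|\le K\|\A X\|$, so it measures the decay of strong solutions. Our standing assumption is the following.
\begin{itemize}
\item[(O)] $\Gamma_0$ is the boundary of a smooth compact obstacle $\Ob\subset\R^d\setminus\Omega$, possibly disconnected, whose convex hull does not meet $\Gamma_1$.
\end{itemize}
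The condition on the hull is automatic if $\Ob$ is convex. Let $R_D(\om)$ be the outgoing resolvent of the Dirichlet Laplacian in $\R^d\setminus\Ob$, and put
\[
M(\om)=1+\om\,\|\mathbf 1_\Omega R_D(\om)\mathbf 1_\Omega\|_{L^2\to L^2}.
\]

\begin{theorem}\label{th:rate}
Assume \textup{(O)}, and let $\Ob$ be a union of $N\ge1$ disjoint strictly convex bodies $\Ob_j$ such that no line meets three of them. Then there is $c>0$ such that
\[
\|\S_t\A^{-1}\|\ge c\,t^{-3},\qquad t\ge1 .
\]
If moreover $M(\om)=o(\om^{1/6})$, then there is $C>0$ such that
\begin{equation}\label{eq:upper}
\|\S_t\A^{-1}\|\le C\,t^{-3},\qquad t\ge1 .
\end{equation}
\end{theorem}

The hypothesis on $M$ is known in many cases. The function $M$ is bounded for star-shaped obstacles \cite{Mor75}, and more generally for nontrapping ones \cite{Vai75,MS82}; this covers $N=1$. One has $M(\om)=O(\log\om)$ for every planar configuration allowed in Theorem~\ref{th:rate} \cite{Vac22}, and for two bodies, or several sufficiently separated ones, in $\R^3$ \cite{Ika88,Bur04}.

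Lemma~\ref{lem:mult} below shows that \eqref{eq:mult} implies (O) with $N=1$. Thus Theorem~\ref{th:rate} gives the sharp rate in the setting of \cite[Theorem~2]{Van22}, and for $N=1$ it asks nothing of $\Gamma_1$. For $N\ge2$, the ray bouncing between the two closest bodies never reaches $\Gamma_1$. In the plane, convexity is not needed for the upper bound.

\begin{theorem}\label{th:plane}
Assume \textup{(O)} and $d=2$. If $\Ob$ is connected and $M$ is bounded for large $\om$, for instance if $\Ob$ is connected and nontrapping, then \eqref{eq:upper} holds.
\end{theorem}

Now let $\Ob$ be one strictly convex body, with positive definite shape operator $S$, and let $\kappa(y,\eta)=S_y\eta\cdot\eta$. With $\Ai$ the Airy function, define
\[
\beta=-2^{1/3}\frac{\Ai'(0)}{\Ai(0)}\approx0.9185,\qquad
\gamma(m)=\frac{\sqrt3\,\beta}{4}\int_{\mathbb S\Gamma_0}\kappa^{1/3}\,\d m .
\]
Let $\gamma_-$ and $\gamma_+$ be the minimum and maximum of $\gamma(m)$ over the probability measures $m$ on $\mathbb S\Gamma_0$ that are invariant under the geodesic flow. Call $(y,\eta)\in\mathbb S\Gamma_0$ \emph{regular} if the billiard trajectory in $\Omega$ leaving $y$ in the direction $\eta$ meets $\Gamma$ only transversally at positive times, with finitely many reflections in bounded time. The non-return condition is:
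\begin{itemize}
\item[(N)] Regular points have full measure for every invariant probability measure on $\mathbb S\Gamma_0$.
\end{itemize}

\begin{theorem}\label{th:const}
Let the obstacle $\Ob$ in \textup{(O)} be one strictly convex body, and assume \textup{(N)}. Then
\begin{equation}\label{eq:const}
\Big(\frac3{e\gamma_+}\Big)^3\le\liminf_{t\to+\infty}t^3\|\S_t\A^{-1}\|
\le\limsup_{t\to+\infty}t^3\|\S_t\A^{-1}\|\le\Big(\frac3{e\gamma_-}\Big)^3 .
\end{equation}
In particular, if $d=2$,
\begin{equation}\label{eq:affine}
\lim_{t\to+\infty}t^3\|\S_t\A^{-1}\|
=\left(\frac{4\sqrt3}{e\beta}\;\frac{|\Gamma_0|}{\int_{\Gamma_0}\kappa^{1/3}\,\d s}\right)^3 .
\end{equation}
\end{theorem}

The integral in \eqref{eq:affine} is the affine perimeter of $\Ob$. The limit involves neither $\alpha$ nor $\Gamma_1$. Proposition~\ref{prop:generic} shows that, for each strictly convex planar $\Ob$, condition (N) holds for a generic strictly convex curve $\Gamma_1$. It fails for concentric circles, where we claim only Theorem~\ref{th:rate}.

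Section~\ref{sec:rad} treats the exterior problem for one convex body. Theorems~\ref{th:rate} and~\ref{th:plane} are proved in Section~\ref{sec:res}, and Theorem~\ref{th:const} in Section~\ref{sec:const}.

\subsection{Preliminaries and operator model}\label{sec:prel}

We use the framework of \cite{Van22}. Let $H=L^2(\Omega)\times L^2(\Gamma_0)$ and $V=\{u\in H^1(\Omega):u_{|\Gamma_0}\in H^1(\Gamma_0)\}$, with
$\|u\|_V^2=\|\nabla u\|_\Omega^2+\|\nabla_\Gamma u\|_{\Gamma_0}^2+\|u\|_{\Gamma_1}^2$. On $\H=V\times H$, let
\[
\A[u,v]=[-v,(-\Delta u,-\Delta_\Gamma u+\partial_\nu u)] .
\]
The domain $\D(\A)$ consists of the $[u,v]\in V\times V$ with $u\in H^2(\Omega)$, $u_{|\Gamma_0}\in H^2(\Gamma_0)$ and $\partial_\nu u+u=-\alpha v$ on $\Gamma_1$. By \cite[Propositions 1 and 2]{Van22}, $\A$ is maximal monotone, it has no spectrum on $\i\R$, and
\begin{equation}\label{eq:diss}
\re(\A X,X)_\H=\alpha\|v\|_{\Gamma_1}^2,\qquad X=[u,v]\in\D(\A).
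\end{equation}
Since $\A$ commutes with complex conjugation, estimates for $\A-\i\om$ carry over to $\A+\i\om$.

\begin{lemma}\label{lem:mult}
If \eqref{eq:mult} holds, then $\Gamma_0$ bounds a single strictly convex body disjoint from $\Omega$.
\end{lemma}

\begin{proof}
On $\Gamma_0$ write $h=gn$, with $n=-\nu$ and $g\ge0$. For a unit tangent vector $\tau$ we have $\rho\le J_h\tau\cdot\tau=g\,\partial_\tau n\cdot\tau$. Hence $g>0$ and $\d n$ is positive definite. By Hadamard's theorem, each component of $\Gamma_0$ bounds a strictly convex body with outward normal $n$, and $\Omega$ lies outside it.

Suppose there are several bodies, and let $l>0$ be the infimum of the lengths of paths in $\overline\Omega$ joining two of them. Extend $h$ slightly and let such a path follow the flow of $-h$ for a small fixed time $t$. It does not cross $\Gamma_1$, its endpoints enter their respective bodies, and its length is multiplied by at most $e^{-\rho t/2}$. Thus $l\le e^{-\rho t/2}l$, which is absurd.
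\end{proof}

On a closed hypersurface $\Sigma$, we write $\Op$ for a semiclassical quantization with parameter $1/\om$ and $\Op(1)=\mathrm{id}$; see \cite{Zwo12}. For $\varphi\in H^2(\Sigma)$ we put
\[
[\varphi]=\|\varphi\|+\om^{-1}\|Q\varphi\| .
\]
We shall use the following standard facts.
\begin{itemize}
\item $\|\varphi\|_{H^j}\lesssim\om^j[\varphi]$ for $j=1,2$.
\item If $a$ is smooth and constant outside a compact set, the commutator of $Q$ and $\Op(a)$ is $O(\om)$ on $L^2$. Hence $[\Op(a)\varphi]\lesssim[\varphi]$.
\item If a symbol $a$ of order two vanishes near $\mathbb S\Sigma$, then $\|\Op(a)\varphi\|\lesssim\om^{-2}\|Q\varphi\|+O(\om^{-\infty})\|\varphi\|\lesssim\om^{-1}[\varphi]$.
\item If $\om_n\to\infty$, $\|\varphi_n\|\to1$ and $\|Q\varphi_n\|=o(\om_n)$, then along a subsequence $\ip{\Op(a)\varphi_n}{\varphi_n}\to\int a\,\d m$. The \emph{semiclassical measure} $m$ is an invariant probability measure on $\mathbb S\Sigma$ \cite[Chapter 5]{Zwo12}.
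\end{itemize}
Finally, for $w\in H^2(U)$ and a smooth real function $\Theta$, the Rellich--Morawetz identity reads
\begin{multline}\label{eq:mor}
\int_U2\Theta''\nabla w\cdot\nabla\overline w-\tfrac12(\Delta^2\Theta)|w|^2+\re(Pw\,\mathcal M\overline w)\\
=\int_{\partial U}\re(\partial_\nu w\,\mathcal M\overline w)+\partial_\nu\Theta\,(\om^2|w|^2-|\nabla w|^2)-\tfrac12(\partial_\nu\Delta\Theta)|w|^2,
\end{multline}
where $\mathcal M=2\nabla\Theta\cdot\nabla+\Delta\Theta$. A boundary component on which $\nabla\Theta=-\nu$ contributes to the right-hand side the amount
\begin{equation}\label{eq:normal}
-\|\partial_\nu w\|^2-\ip{Qw}{w}+O(\|\partial_\nu w\|\|w\|+\|w\|^2).
\end{equation}

\section{Radiation from a convex obstacle}\label{sec:rad}

In this section $\Ob$ is one strictly convex body, $\Sigma=\partial\Ob$, and $\nu$ points into $\Ob$. Let $E^+\varphi$ and $E^-\varphi$ be the outgoing and incoming solutions of $Pw=0$ in $\R^d\setminus\Ob$ with $w_{|\Sigma}=\varphi$. Put $\Lambda^\pm\varphi=\partial_\nu E^\pm\varphi$. Then $E^-\varphi=\overline{E^+\overline\varphi}$ and $\ip{\Lambda^-\varphi}{\psi}=\ip{\varphi}{\Lambda^+\psi}$.

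Fix a smooth positive symbol $p$, constant outside a compact set, with $p^3=S\eta\cdot\eta$ near $\mathbb S\Sigma$. For $a\in\mathcal C_c^\infty(T^*\Sigma)$, let
\[
\ell^\pm(a)=\{(y\pm s\xi,\xi):\ s\ge0,\ |\xi|=1,\ (y,\xi^\top)\in\supp a\},
\]
where $\xi^\top$ is the tangential part of $\xi$. Let $L^\pm(a)\subset\R^d$ be the union of the spatial projections of $\ell^\pm(a)$ and $\supp a$. When $\supp a$ shrinks to a compact subset of $\mathbb S\Sigma$, these sets shrink, on bounded regions, to the corresponding tangent half-lines.

\begin{proposition}\label{prop:ext}
Let $\varphi,\psi\in H^2(\Sigma)$ and let $U\subset\R^d\setminus\Ob$ be bounded. For large $\om$,
\begin{gather}
\ip{\Lambda^\pm\varphi}{\psi}=\beta e^{\mp\i\pi/3}\om^{2/3}\ip{\Op(p)\varphi}{\psi}+O(\om^{1/3}[\varphi][\psi]),\label{eq:dtn}\\
\nn{E^\pm\varphi}_U+\|\Lambda^\pm\varphi\|\lesssim\om^{5/6}\|\varphi\|+\om^{2/3}[\varphi].\label{eq:energy}
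\end{gather}
Uniformly in $\|\psi\|\le1$, the function $E^\pm\Op(a)\psi$ has semiclassical wavefront set in $\ell^\pm(a)$. It is $O(\om^{-\infty})$ in $H^1(U)$ if $U$ is at positive distance from $L^\pm(a)$.
\end{proposition}

The Airy structure of $\Lambda^\pm$ at glancing is classical and goes back to the parametrices of Melrose and Taylor \cite{Mel75,Tay76}. We prove the precise form that we need by complex scaling up to the boundary, an idea taken from Harg\'e--Lebeau \cite{HL94} and Sj\"ostrand--Zworski \cite{SZ95}.

\begin{proof}
It suffices to treat the sign $+$.

\textbf{Step 1: The scaled form.}
Write exterior points as $y-r\nu(y)$, with $r\ge0$ and $y\in\Sigma$. Set $J=\det(1+rS)$ and $G(r)=(1+rS)^{-2}$. In Steps 1 to 4, $\nabla$ and $\dive$ act on $\Sigma$, and integrals are taken against $\d r\,\d\sigma$. We have
\[
J^{1/2}\Delta J^{-1/2}=\partial_r^2+\dive G(r)\nabla-q(r).
\]
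The potential $q$ is rational in $r$ with negative real poles. Together with its $y$-derivatives, it is $O((1+|r|)^{-2})$ for $\re r\ge0$. Let $\Y$ be the space of functions $Y$ such that $Y$, $\partial_rY$ and $(1+r)^{-1}\nabla Y$ are in $L^2$, and let $\Y_0=\{Y\in\Y:Y(0)=0\}$. For $|\arg\mu|<\pi/4$ and $\zeta\in\mathbb C$, define
\[
b(Y,\tilde Y)=\iint\mu^{-2}\partial_rY\,\overline{\partial_r\tilde Y}+G(\mu r)\nabla Y\cdot\overline{\nabla\tilde Y}+(q(\mu r)-\zeta)Y\overline{\tilde Y}.
\]
With $\varrho=r/(1+r)$, put
\[
\|Y\|_*^2=\|\partial_rY\|^2+\iint(\om^{-2/3}+\varrho)\big(\om^2|Y|^2+(1+r)^{-2}|\nabla Y|^2\big).
\]
We claim that for $\mu=e^{\i\pi/6}$ and $\zeta=\om^2+\i s$, uniformly in $s\ge0$,
\begin{equation}\label{eq:infsup}
\|Y\|_*\lesssim\sup\{|b(Y,\tilde Y)|:\tilde Y\in\Y_0,\ \|\tilde Y\|_*\le1\},\qquad Y\in\Y_0 .
\end{equation}
For $x\ge0$ we have $-\im(1+\mu x)^{-2}\gtrsim x(1+x)^{-3}$ and $\re(1+\mu x)^{-2}\gtrsim(1+x)^{-2}$. Taking in turn $\im b(Y,Y)$, $\re b(Y,\varrho Y)$ and $\re b(Y,Y)$, we find
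\begin{gather*}
I:=\|\partial_rY\|^2+\iint\varrho(1+r)^{-2}|\nabla Y|^2\lesssim|b(Y,Y)|+\|Y\|^2,\\
\om^2\iint\varrho|Y|^2\lesssim|b(Y,\varrho Y)|+I+\|Y\|^2,\qquad
\|(1+r)^{-1}\nabla Y\|^2\lesssim|b(Y,Y)|+\om^2\|Y\|^2 .
\end{gather*}
Poincar\'e's inequality on $0<r<2\om^{-2/3}$ gives $\om^{4/3}\|Y\|^2\lesssim\|\partial_rY\|^2+\om^2\iint\varrho|Y|^2$. For large $\om$ it follows that $\|Y\|_*^2\lesssim|b(Y,Y)|+|b(Y,\varrho Y)|$. Since $\|\varrho Y\|_*\lesssim\|Y\|_*$, this proves \eqref{eq:infsup}.

\textbf{Step 2: Identification of $\Lambda^+$.}
Whenever $b$ is invertible on $\Y_0$, let $Y\in\Y$ solve $b(Y,\cdot)=0$ on $\Y_0$ with $Y(0)=\varphi$. For $\zeta\notin[0,\infty)$, let $w$ be the $H^1$ solution of $(\Delta+\zeta)w=0$ outside $\Ob$ with trace $\varphi$, and put $\Lambda(\zeta)\varphi=\partial_\nu w$. If $\mu>0$ and $\zeta<0$, then $Y(r)=(J^{1/2}w)(\mu r)$, so that
\begin{equation}\label{eq:ident}
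\ip{(\Lambda(\zeta)-\tfrac12\tr S)\varphi}{\tilde Y(0)}=\mu\,b(Y,\tilde Y),\qquad\tilde Y\in\Y .
\end{equation}
For $\zeta$ negative and large, $\re b$ is coercive for all $\mu$ near the arc from $1$ to $e^{\i\pi/6}$. By analyticity in $\mu$, \eqref{eq:ident} holds for $\mu=e^{\i\pi/6}$, and we keep this value from now on.

In the half-plane $\im\zeta\ge0$, a complex multiple of $b$ is coercive as soon as $-\re\zeta$ or $\im\zeta$ is large. By \eqref{eq:infsup} and the method of continuity, $b$ is also invertible on the half-line $\zeta=\om^2+\i s$, $s\ge0$. Analytic continuation in $\zeta$ and the limiting absorption principle give \eqref{eq:ident} for $\zeta=\om^2$, with $\Lambda^+$ in place of $\Lambda(\zeta)$. We now fix $\zeta=\om^2$ and write
\[
\mathcal L=-\mu^{-2}\partial_r^2-\dive G(\mu r)\nabla+q(\mu r)-\om^2 .
\]

\textbf{Step 3: The Airy layer.}
The function $\Psi(z)=\Ai(2^{1/3}e^{-\i\pi/3}z)/\Ai(0)$ satisfies
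\[
\Psi''+2z\Psi=0,\qquad\Psi(0)=1,\qquad-\Psi'(0)=\beta e^{-\i\pi/3},
\]
and $\Psi(\mu z)$ decays superexponentially as $z\to+\infty$. Let $z=\om^{2/3}r$ and $Y_0=\Op(\Psi(\mu zp))\varphi$. We have $G(\mu r)=1-2\mu rS+O(r^2)$, so that in $L^2(\Sigma)$
\[
\mathcal LY_0=2\mu r\om^2\Op\big((p^3-S\eta\cdot\eta)\Psi(\mu zp)\big)\varphi-QY_0+O\big((1+r\om+r^2\om^2)e^{-2z}[\varphi]\big).
\]
By the facts recalled in Subsection~\ref{sec:prel}, each term is $O(\om e^{-z}[\varphi])$. Integrating in $r$ gives $\|\mathcal LY_0\|\lesssim\om^{2/3}[\varphi]$. Since $\|\tilde Y\|\le\om^{-2/3}\|\tilde Y\|_*$, estimate \eqref{eq:infsup} applied to $Y_1=Y-Y_0\in\Y_0$ yields
\[
\om^{2/3}\|Y_1\|\le\|Y_1\|_*\lesssim[\varphi].
\]
Take $\tilde Y=e^{-z}\psi$, for which $\|\tilde Y\|\lesssim\om^{-1/3}[\psi]$ and $\|\mathcal L^*\tilde Y\|\lesssim\om[\psi]$. Integration by parts gives
\[
\mu\,b(Y,\tilde Y)=-\mu^{-1}\ip{\partial_rY_0(0)}{\psi}+\mu\ip{\mathcal LY_0}{\tilde Y}+\mu\ip{Y_1}{\mathcal L^*\tilde Y}.
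\]
The first term equals $-\Psi'(0)\om^{2/3}\ip{\Op(p)\varphi}{\psi}$, and the other two are $O(\om^{1/3}[\varphi][\psi])$. With \eqref{eq:ident}, this proves \eqref{eq:dtn}.

\textbf{Step 4: Microlocality of $\Lambda^+$.}
Let $\varphi=\Op(a)\psi$ with $\|\psi\|\le1$, so that $\|Y\|_*$ is polynomially bounded in $\om$. Let $B$ and $B'$ be pseudodifferential operators of order zero on $\Sigma$, with microsupports away from $\supp a$, such that $B'=\mathrm{id}$ microlocally near the microsupport of $B$. Then $B\varphi=O(\om^{-\infty})$, and $b(BY,\tilde Y)=\ip{(\mathcal LB-B\mathcal L)Y}{\tilde Y}$ for $\tilde Y\in\Y_0$. Moreover,
\[
\|(\mathcal LB-B\mathcal L)Y\|\lesssim\om\|B'Y\|+\|(1+r)^{-1}\nabla B'Y\|+O(\om^{-\infty})\lesssim\om^{1/3}\|B'Y\|_*+O(\om^{-\infty}).
\]
Applying \eqref{eq:infsup} to $BY-e^{-z}B\varphi$, we get $\|BY\|_*\lesssim\om^{-1/3}\|B'Y\|_*+O(\om^{-\infty})$. By iteration, $\|BY\|_*=O(\om^{-\infty})$ for all such $B$. Testing \eqref{eq:ident} with $e^{-z}B^*\psi'$, $\psi'\in H^1(\Sigma)$, then shows that $B\Lambda^+\varphi=O(\om^{-\infty})$ in $H^{-1}(\Sigma)$.

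\textbf{Step 5: Radiated energy.}
Let $w=E^+\varphi$ for any $\varphi\in H^2(\Sigma)$. By the radiation condition and Green's formula, the integral of $|\nabla w|^2+\om^2|w|^2$ over the sphere $|x|=R$ tends to $-2\om\im\ip{\Lambda^+\varphi}{\varphi}$ as $R\to\infty$. Apply \eqref{eq:mor} in $\{|x|<R\}\setminus\Ob$ with $\Theta=2r-\log(1+r)$. Here $\Theta''\gtrsim(1+r)^{-2}$, $\Delta^2\Theta=O((1+r)^{-3})$, and $\nabla\Theta=-\nu$ on $\Sigma$. Using \eqref{eq:normal} and letting $R\to\infty$,
\[
\int\frac{|\nabla w|^2}{(1+r)^2}\,\d x+\|\Lambda^+\varphi\|^2\lesssim\om|\ip{\Lambda^+\varphi}{\varphi}|+\om[\varphi]^2+\int\frac{|w|^2}{(1+r)^2}\,\d x .
\]
Multiplying $Pw=0$ by $(1+r)^{-2}\overline w$ shows that $\om^2\int(1+r)^{-2}|w|^2\,\d x$ is at most a constant times the left-hand side plus $\|\varphi\|^2$. The last integral can therefore be absorbed, and \eqref{eq:energy} follows from \eqref{eq:dtn}.

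\textbf{Step 6: Location of the radiated wave.}
Let again $\varphi=\Op(a)\psi$. Green's representation writes $E^+\varphi$ in terms of the double and single layer potentials of $\varphi$ and $\Lambda^+\varphi$. These potentials are polynomially bounded from $H^{1/2}(\Sigma)$ and $H^{-1/2}(\Sigma)$, respectively, into $H^1(U)$. By Step 4, \eqref{eq:energy} and interpolation, both densities are microlocalized in any prescribed neighbourhood of $\supp a$, up to $O(\om^{-\infty})$ in those norms. Off the diagonal, the kernels are symbols times $e^{\i\om|x-y|}$. By non-stationary phase, a point $(y,\eta)$ contributes only to the points $(x,\xi)$ with $\xi=(x-y)/|x-y|$ and $\xi^\top=\eta$. This gives the last two assertions.
\end{proof}

\section{Resolvent estimate and polynomial decay rate}\label{sec:res}

\begin{proposition}\label{prop:res}
In the geometry of Theorem~\ref{th:rate}, $\|(\A-\i\om)^{-1}\|\gtrsim\om^{1/3}$ whenever $\om^2$ is a large eigenvalue of $-\Delta_\Gamma$ on $\partial\Ob_1$. If in addition $M(\om)=o(\om^{1/6})$, or else under the hypotheses of Theorem~\ref{th:plane}, then
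\begin{equation}\label{eq:res}
\|(\A-\i\om)^{-1}\|\lesssim(1+|\om|)^{1/3},\qquad\om\in\R .
\end{equation}
\end{proposition}

We first deduce the two theorems from this proposition.

\begin{proof}[Proof of Theorems \ref{th:rate} and \ref{th:plane}]
Consider a bounded semigroup on a Hilbert space whose generator $-\A$ has no imaginary spectrum. By \cite[Theorem 2.4]{BT10}, a resolvent bound $O(|\om|^s)$ with $s>0$ is equivalent to $\|\S_t\A^{-1}\|=O(t^{-1/s})$. So \eqref{eq:res} gives \eqref{eq:upper}.

At each large eigenfrequency $\om$ of $\partial\Ob_1$ there is $X_\om\in\D(\A)$ with
\begin{equation}\label{eq:quasi}
\|X_\om\|=1,\qquad\|(\A-\i\om)X_\om\|\le K\om^{-1/3}.
\end{equation}
Hence $\|\S_tX_\om\|\ge1-Kt\om^{-1/3}$. By Weyl's law, the ratio of consecutive eigenfrequencies tends to $1$, so we may choose $\om\sim(2Kt)^3$. Then $\|\S_t\A^{-1}\|\ge\|\S_tX_\om\|/\|\A X_\om\|\gtrsim t^{-3}$ for large $t$, and by monotonicity for all $t\ge1$.
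\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
Let $X=[u_0,v]\in\D(\A)$, $(\A-\i\om)X=[F_1,F_2]$ and $\delta=\|(\A-\i\om)X\|$. Steps 1 to 3 use only (O). By (O), the convex hull $C$ of $\Ob$ lies in the open set $\Omega\cup\Ob$. Fix an open neighbourhood $U$ of $C$ and a real cutoff $\chi_0$ that equals $1$ near $\overline U$ and is supported in a convex open subset of $\Omega\cup\Ob$. Put $Z=\Omega\setminus U$.

\textbf{Step 1: Reduction to Helmholtz equations.}
Let $A_0$ be the positive self-adjoint operator on $H$ associated with the form $\|\cdot\|_V^2$. Since $\A^{-1}[0,F]=[A_0^{-1}F,0]$, we have $[w,0]\in\D(\A)$ for every $w\in\D(A_0)$. Set $w=\om^2(\om^2+A_0)^{-1}F_1$. By the spectral theorem,
\[
\|w\|_V+\om\|w-F_1\|_H+\om^{-1}\|A_0w\|_H\lesssim\delta .
\]
Let $u=u_0+w/(\i\om)$ and $\theta=u_{|\Gamma_0}$. Then $v+\i\om u=w-F_1$, so
\begin{equation}\label{eq:close}
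\|u-u_0\|_V+\|v+\i\om u\|_H\lesssim\delta/\om,\qquad\|v+\i\om u\|_{\Gamma_1}\lesssim\delta .
\end{equation}
With $(f,g)=-F_2-A_0w/(\i\om)-\i\om(w-F_1)$ and $k=\alpha(F_1-w)_{|\Gamma_1}$, we obtain
\begin{equation}\label{eq:helm}
Pu=f\ \text{ in }\Omega,\qquad Q\theta=\partial_\nu u+g\ \text{ on }\Gamma_0,\qquad\partial_\nu u+u-\i\alpha\om u=k\ \text{ on }\Gamma_1,
\end{equation}
where $\|f\|+\|g\|+\|k\|\lesssim\delta$. Put $D=\om\|u\|_{\Gamma_1}$. By \eqref{eq:diss},
\begin{equation}\label{eq:D}
D^2\lesssim\delta\|X\|+\delta^2,\qquad\|\partial_\nu u\|_{\Gamma_1}\lesssim D+\delta .
\end{equation}
Apply \eqref{eq:mor} and \eqref{eq:normal} with $\Theta$ equal to the distance to $\Gamma_0$ near $\Gamma_0$, and to $0$ near $\Gamma_1$. As $\ip{Q\theta}{\theta}=\ip{\partial_\nu u+g}{\theta}$ and $\|\theta\|\lesssim\nn u$, we get
\begin{equation}\label{eq:trace}
\|\partial_\nu u\|_{\Gamma_0}+\|Q\theta\|\lesssim\nn u+\delta,\qquad\text{and hence}\qquad\nn u+\om[\theta]\lesssim\|X\|+\delta .
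\end{equation}

\textbf{Step 2: Tangential derivatives on $\Gamma_1$.}
We prove a stationary form of a trace estimate of Lasiecka and Triggiani \cite{LT92}:
\begin{equation}\label{eq:LT}
\|\nabla u\|_{\Gamma_1}\lesssim D+\delta+\om^{-1/2}\nn u .
\end{equation}
Let $\varphi$ be a finite sum of eigenfunctions of $-\Delta_\Gamma$ on $\Gamma_1$ with eigenvalues at least $2\om^2$, and let $T=(-Q)^{1/2}$ on such sums. In collar coordinates $(r,y)$ at $\Gamma_1$, let $W$ be $e^{-rT}\varphi$ times a fixed cutoff in $r$. The operator $\partial_r^2+Q$ annihilates $e^{-rT}\varphi$. It differs from $P$ by a first-order operator plus $r$ times a tangential second-order operator. Integrating in $r$ mode by mode, we find
\[
\|PW\|_{L^2_rH^{-1/2}_y}+\|W\|\lesssim\|\varphi\| .
\]
By interpolation, $\|u\|_{L^2_rH^{1/2}_y}\lesssim\om^{-1/2}\nn u$. Since $\partial_\nu W=T\varphi$, Green's formula gives
\[
|\ip{u}{T\varphi}_{\Gamma_1}|\lesssim\big(\|\partial_\nu u\|_{\Gamma_1}+\delta+\om^{-1/2}\nn u\big)\|\varphi\| .
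\]
This bounds the gradient of the high modes of $u_{|\Gamma_1}$. The remaining modes contribute at most $\sqrt2D$, and \eqref{eq:LT} follows.

\textbf{Step 3: Interior energy.}
Let $\vartheta$ be smooth, zero on $(-\infty,0]$, with $\vartheta''>0$ on $(0,\infty)$. The function
\[
\Theta(x)=\int_{|\xi|=1}\vartheta\Big(x\cdot\xi-\max_{y\in C}y\cdot\xi\Big)\,\d\xi
\]
vanishes to infinite order on $C$ and has positive definite Hessian outside $C$. For this $\Theta$, identity \eqref{eq:mor} has no term on $\Gamma_0$, and the terms on $\Gamma_1$ are controlled by \eqref{eq:LT}. We thus bound $\nabla u$ outside any neighbourhood of $C$. To bound $\om\|u\|_Z$, we multiply $Pu=f$ by $\overline u$ times a cutoff equal to $1$ on $Z$ and to $0$ near $C$. The result is
\begin{equation}\label{eq:outer}
\nn u_Z^2\lesssim D^2+\delta^2+\delta\nn u+\om^{-1}\nn u^2 .
\end{equation}
Next, let $W\in H^2(\Omega)$ be any function with trace $\theta$ on $\Gamma_0$. Then $\tilde u=\chi_0(u-W)$ vanishes on $\Gamma_0$ and has bounded support, so $\tilde u=-R_D(\om)P\tilde u$. Also $\|\nabla\tilde u\|^2=\om^2\|\tilde u\|^2-\ip{P\tilde u}{\tilde u}$. Therefore
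\begin{equation}\label{eq:bulk}
\nn u\lesssim M(\om)\big(\delta+\nn u_Z+\nn W+\|PW\|\big).
\end{equation}

\textbf{Step 4: The coupling term.}
In Steps 4 to 7 the geometry is that of Theorem~\ref{th:rate}. The objects $E^\pm$, $\Lambda^\pm$ and $p$ refer to one body $\Ob_j$ at a time. In \eqref{eq:bulk}, take for $W$ the sum over $j$ of the functions $E^+\theta$ cut off near $\Ob_j$. By \eqref{eq:energy} and \eqref{eq:trace},
\begin{equation}\label{eq:bulk2}
\nn u\lesssim M(\om)\big(\delta+\nn u_Z+\om^{-1/6}\|X\|\big).
\end{equation}
Let $\chi$ be a cutoff equal to $1$ near $\Ob_j$ and to $0$ near the rest of $\Gamma$. For $\varphi\in H^2(\partial\Ob_j)$, Green's formula gives
\begin{equation}\label{eq:green}
\ip{\partial_\nu u}{\varphi}-\ip{\theta}{\Lambda^\pm\varphi}=\ip{f}{\chi E^\pm\varphi}-\ip{u}{[\Delta,\chi]E^\pm\varphi}.
\end{equation}
Suppose that $\varphi=\Op(a)\psi$ and that, for a given sign, $L^\pm(a)$ meets no other body. Take $\chi=\chi_0\chi_1$, where $\chi_1=1$ near $\Ob_j\cup L^\pm(a)$ and $\chi_1=0$ near the other bodies. By Proposition~\ref{prop:ext}, the terms in which $\chi_1$ is differentiated are negligible. Those in which $\chi_0$ is differentiated are supported in $Z$. Hence, for that sign,
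\begin{equation}\label{eq:coupling}
\big|\ip{\partial_\nu u}{\varphi}-\beta e^{\pm\i\pi/3}\om^{2/3}\ip{\Op(p)\theta}{\varphi}\big|
\lesssim\big\{\om^{-1/6}(\delta+\nn u_Z)+\om^{-2/3}\|X\|\big\}[\psi].
\end{equation}

\textbf{Step 5: Free tangent lines.}
For $(y,\eta)\in\mathbb S\partial\Ob_j$, call the half-line $y\pm\R_+\eta$ \emph{free} if it meets no other body. In that case \eqref{eq:coupling} holds, with the same sign, for all $a$ supported close to $(y,\eta)$.

At least one of the two half-lines is free. They cannot meet two different bodies, since no line meets three. They cannot meet the same body, since that body is convex and does not contain $y$.

Moreover, every geodesic $y(t)$ of $\partial\Ob_j$ has a point where both half-lines are free. Indeed, the sets $\{t:y(t)\pm\R_+y'(t)\text{ meets }\Ob_i\}$, indexed by the sign and by $i\ne j$, are closed and pairwise disjoint. If they covered $\R$, one of them would equal $\R$. Let $\lambda$ be a linear form strictly separating that $\Ob_i$ from $\Ob_j$. Then $\lambda(y'(t))$ would have constant sign and be bounded away from zero. This is impossible, because $y(t)$ is bounded.

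\textbf{Step 6: The lower bound.}
Let $\psi$ be supported on $\partial\Ob_1$, with $Q\psi=0$ and $\|\psi\|=1$. Take $X=(\A-\i\om)^{-1}[0,(0,\psi)]$, so that $\delta=1$ and $g=-\psi$. Pairing the second equation of \eqref{eq:helm} with $\psi$ gives $\ip{\partial_\nu u}{\psi}=1$.

By Step 5, there are finitely many symbols $a_i$, with sum $1$ near $\mathbb S\partial\Ob_1$, each of which satisfies \eqref{eq:coupling} for some sign. We have $\|\psi-\sum\Op(a_i)\psi\|\lesssim\om^{-1}$. Put $x=\om^{-1/3}(1+\|X\|)$. Using \eqref{eq:D}, \eqref{eq:trace} and \eqref{eq:outer}, we obtain
\[
1\lesssim\om^{2/3}\|\theta\|+\om^{-1/6}(1+\nn u_Z)+\om^{-2/3}\|X\|\lesssim x+x^{1/2}.
\]
Thus $x\gtrsim1$, which is the first assertion.

\textbf{Step 7: The upper bound for convex bodies.}
If \eqref{eq:res} fails, there is a sequence, whose index we omit, with $\om\to+\infty$, $\|X\|=1$ and $\delta=o(\om^{-1/3})$. By \eqref{eq:D} and \eqref{eq:outer},
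\begin{equation}\label{eq:small}
\delta+\nn u_Z=o(\om^{-1/6}).
\end{equation}
Since $M(\om)=o(\om^{1/6})$, estimate \eqref{eq:bulk2} gives $\nn u\to0$, and then $\|Q\theta\|\to0$ by \eqref{eq:trace}. We have $\|\nabla_\Gamma\theta\|^2=\om^2\|\theta\|^2-\ip{Q\theta}{\theta}$, so \eqref{eq:close} shows that $2\om^2\|\theta\|^2\to1$. Along a subsequence, $\sqrt2\om\theta$ therefore has a semiclassical measure $m$, which is an invariant probability measure on $\mathbb S\Gamma_0$.

Let $a\ge0$ be supported close to a point where both half-lines are free. Subtracting the two estimates \eqref{eq:coupling} with $\psi=\theta$ eliminates $\partial_\nu u$ and leaves
\[
\sqrt3\,\beta\,\om^{2/3}\,|\ip{\Op(p)\theta}{\Op(a)\theta}|=o(\om^{-4/3}).
\]
So $\int ap\,\d m=0$, and $m$ vanishes near every such point. By Step 5 and invariance, $m=0$. This is a contradiction.

\textbf{Step 8: The upper bound for planar obstacles.}
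Assume the hypotheses of Theorem~\ref{th:plane} and take a sequence as in Step 7. Estimate \eqref{eq:small} still holds. We first show that $\nn u\to0$.

For each $\kappa\in\R$, the equation $A''+2\kappa zA=0$ has a solution on $[0,\infty)$ with $A(0)=1$, $A$ bounded and $|A'|\lesssim(1+z)^{1/4}$. One takes a decaying Airy function if $\kappa<0$, and $\Psi(\kappa^{1/3}z)$ if $\kappa\ge0$. Cutting it off on $R\le z\le2R$ creates an error $O(R^{-1/4})$ in $L^2$.

Let $s$ be arclength on $\Gamma_0$, let $\kappa(s)$ be the signed curvature of $\Ob$, and let $\eps>0$. A partition of unity in $s$ now provides a smooth compactly supported $A(z,s)$ with
\[
A(0,s)=1,\qquad\sup_s\|\partial_z^2A+2\kappa(s)zA\|_{L^2(\d z)}\le\eps .
\]
Near $\Gamma_0$ we have $\Delta=\partial_r^2+(1+r\kappa)^{-2}\partial_s^2$ up to first-order terms. So $W=A(\om^{2/3}r,s)\theta(s)$ satisfies $PW=\om^{4/3}(\partial_z^2A+2\kappa zA)\theta+O_\eps(\om^{2/3}[\theta])$ in $L^2(\Omega)$, and
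\[
\nn W+\|PW\|\le(2\eps\om+K_\eps\om^{2/3})[\theta]
\]
for large $\om$. As $M$ is bounded and $\eps$ is arbitrary, \eqref{eq:bulk} gives $\nn u\to0$. We obtain an invariant probability measure $m$ as in Step 7.

Let $y_0$ be a point of $\Ob$ farthest from the origin. Then $\kappa(y_0)>0$, and the tangent line at $y_0$ meets $\Ob$ only there. Choose a strictly convex body $\Ob'$ that coincides with $\Ob$ near $y_0$, and hence in a thin strip around this line. Let $\chi_1$ be supported in the strip and equal to $1$ in a thinner one. We regard $\theta'=\chi_1\theta$ as a function on $\partial\Ob'$; it satisfies $[\theta']\lesssim[\theta]$.

Let $\varphi=\Op(a)\theta'$, where $a\ge0$ is supported close to either unit tangent vector at $y_0$. Apply Green's formula to $u$ and $\chi_0\chi_1(E^+-E^-)\varphi$, with $E^\pm$ relative to $\Ob'$. This test function vanishes on $\Gamma_0$. Arguing as in Step 4 and using \eqref{eq:small}, we get $\ip{\theta'}{(\Lambda^+-\Lambda^-)\varphi}=o(\om^{-4/3})$. By \eqref{eq:dtn}, $\int ap\,\d m=0$. The bundle $\mathbb S\Gamma_0$ consists of two orbits, both passing over $y_0$. Hence $m=0$, again a contradiction.
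\end{proof}

\section{Dissipation rate and asymptotic constant}\label{sec:const}

In this section $\Ob$ is one strictly convex body, so $M$ is bounded. We compute the dissipation of high-frequency quasimodes to leading order.

\begin{proposition}\label{prop:diss}
Assume \textup{(N)}. Let $\om_n\to+\infty$, and let $X_n\in\D(\A)$ satisfy $\|X_n\|=1$ and $\|(\A-\i\om_n)X_n\|=o(\om_n^{-1/6})$. Then the sequence $\om_n^{1/3}\re(\A X_n,X_n)_\H$ is bounded, and its limit points lie in $[\gamma_-,\gamma_+]$.
\end{proposition}

We postpone the proof and first pass to the time domain.

\begin{proof}[Proof of Theorem \ref{th:const}]
If $d=2$, the invariant measures are the convex combinations of normalized arclength on the two orbits. Then $\gamma_-=\gamma_+$, and \eqref{eq:affine} follows from \eqref{eq:const}. It remains to prove \eqref{eq:const}.

\textbf{Step 1: Lower bound.}
Let $\gamma>\gamma_+$. By Proposition~\ref{prop:diss}, for large $\om$ we have $\re(\A X,X)_\H\le\gamma\om^{-1/3}\|X\|^2$ whenever $\|(\A-\i\om)X\|\le\om^{-1/4}\|X\|$. With $X_\om$ as in \eqref{eq:quasi}, this applies to $\S_sX_\om$ as long as its norm is at least $e^{-4}$. Choose an eigenfrequency $\om\sim(\gamma t/3)^3$. Then
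\[
\|\S_tX_\om\|\ge\exp(-\gamma\om^{-1/3}t)=e^{-3}+o(1),\qquad\|\A X_\om\|\sim\om .
\]
Letting $\gamma\to\gamma_+$ gives the first inequality in \eqref{eq:const}.

\textbf{Step 2: Upper bound.}
Let $0<\gamma<\gamma_-$. There is $K$ such that
\begin{equation}\label{eq:hautus}
\re(\A X,X)_\H\ge\gamma|\om|^{-1/3}\|X\|^2-K\|(\A-\i\om)X\|^2,\qquad|\om|\ge K,\quad X\in\D(\A).
\end{equation}
Otherwise, counterexamples for $K=n$ would form a sequence contradicting Proposition~\ref{prop:diss}.

Fix $\eps>0$ and a real $\zeta\in\mathcal C_c^\infty(0,1)$ with $\|\zeta\|=1$. Put $T=\eps t$ and $\zeta_T(s)=T^{-1/2}\zeta(s/T)$. For a unit vector $F\in\H$, define
\[
F_j(\om)=\frac1{\sqrt{2\pi}}\int\zeta_T^{(j)}(s)e^{\i\om s}\S_sF\,\d s,\qquad Y_j=\A^{-1}F_j .
\]
Integration by parts gives $(\A-\i\om)Y_j=Y_{j+1}$, whence
\begin{equation}\label{eq:Yj}
|\om|\,\|Y_j\|\le\|F_j\|+\|\A^{-1}\|\,\|F_{j+1}\| .
\end{equation}
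By Plancherel's theorem and contractivity, $\int\|F_0\|^2\,\d\om\le1$, $\int\|F_j\|^2\,\d\om\lesssim T^{-2j}$, and
\[
\|\S_{t+T}\A^{-1}F\|^2\le\int\zeta_T(s)^2\|\S_{t+s}\A^{-1}F\|^2\,\d s=\int_\R\|\S_tY_0(\om)\|^2\,\d\om .
\]
For $|\om|\le t^{5/2}$ we write $Y_0=(\A-\i\om)^{-21}Y_{21}$. By \eqref{eq:res}, this range contributes $O(t^{35}T^{-42})=o(t^{-6})$.

For $|\om|>t^{5/2}$ we apply \eqref{eq:hautus} to $\S_sY_0$, $0\le s\le t$. Gr\"onwall's lemma gives
\[
\|\S_tY_0\|^2\le e^{-2\gamma t|\om|^{-1/3}}\|Y_0\|^2+K\gamma^{-1}|\om|^{1/3}\|Y_1\|^2 .
\]
The maximum of $|\om|^{-1}e^{-\gamma t|\om|^{-1/3}}$ is $(3/(e\gamma t))^3$. By \eqref{eq:Yj}, this range contributes at most
\[
\Big(\frac{3}{e\gamma t}\Big)^6\big(1+O(T^{-1})\big)+O(t^{-25/6}T^{-2})=\Big(\frac{3}{e\gamma t}\Big)^6+o(t^{-6}).
\]
These bounds are uniform in $F$. Hence $\limsup t^3\|\S_t\A^{-1}\|\le(1+\eps)^3(3/(e\gamma))^3$. We conclude by letting $\eps\to0$ and $\gamma\to\gamma_-$.
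\end{proof}

The proof of Proposition~\ref{prop:diss} uses the transport law for semiclassical measures at transversal reflections; see \cite{Mil00} and \cite[Section 2]{GLS21}. Suppose that $\nn{U_n}=O(\om_n)$ and $\|PU_n\|=o(\om_n)$. A semiclassical measure $m_\Omega$ of $U_n$ in $T^*\Omega$ is finite, is carried by $|\xi|=1$, and is transported along straight lines. At a reflection with $c=|\xi\cdot\nu|>0$, it passes to the reflected ray multiplied by
\begin{itemize}
\item $1$, if the Dirichlet trace of $U_n$ tends to zero in $L^2$ microlocally near the point of reflection;
\item $\big(\frac{c-\alpha}{c+\alpha}\big)^2$, if $\om_n^{-1}\partial_\nu U_n-\i\alpha U_n$ does.
\end{itemize}
The law comes from factoring $P$ in the hyperbolic region. It is microlocal, so polynomial bounds on the traces suffice elsewhere.

\begin{proof}[Proof of Proposition \ref{prop:diss}]
We omit the index $n$, pass to subsequences freely, and keep the notation of Section~\ref{sec:res}. Now $\delta=o(\om^{-1/6})$.

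\textbf{Step 1: A priori bounds.}
Estimates \eqref{eq:outer} and \eqref{eq:bulk2} give $\nn u\lesssim D+\om^{-1/6}$. Multiplying $Pu=f$ by $\overline u$ and taking imaginary parts, we get
\begin{equation}\label{eq:flux}
\alpha D^2=-\om\im\ip{\partial_\nu u}{\theta}_{\Gamma_0}+O(\delta\nn u+\delta D).
\end{equation}
Put $\mathcal I(\varphi)=\ip{u}{[\Delta,\chi_0]E^-\varphi}$. By \eqref{eq:green}, \eqref{eq:energy} and $[\theta]\lesssim\om^{-1}$,
\begin{equation}\label{eq:split}
\ip{\partial_\nu u}{\theta}=\ip{\Lambda^+\theta}{\theta}-\mathcal I(\theta)+o(\om^{-4/3}),\qquad|\mathcal I(\theta)|\lesssim\om^{-7/6}\nn u .
\end{equation}
With \eqref{eq:dtn}, these relations give $D^2\lesssim\om^{-1/3}+\om^{-1/6}D$. Therefore, using \eqref{eq:trace},
\begin{equation}\label{eq:apriori}
D+\nn u+\|\partial_\nu u\|_\Gamma+\|Q\theta\|\lesssim\om^{-1/6}.
\end{equation}
As in Section~\ref{sec:res}, $\sqrt2\om\theta$ has an invariant probability measure $m$ as its semiclassical measure. Let $m_\Omega$ be a semiclassical measure of $\om^{7/6}u$.

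\textbf{Step 2: Rays with a transversal past carry no energy.}
By \eqref{eq:helm} and \eqref{eq:apriori}, the transport law applies to $\om^{7/6}u$, with the second factor on $\Gamma_1$. On $\Gamma_0$ the factor is $1$, because $\|\Op(a)\theta\|\lesssim\om^{-13/6}$ when $a$ is supported in $|\eta|<1$.

Place the origin inside $\Ob$, and consider a billiard trajectory of length $T$ with transversal reflections. The bounded quantity $x\cdot\xi$ grows at unit speed between reflections. It does not decrease at reflections on $\Gamma_0$, and it changes by $O(c)$ at reflections on $\Gamma_1$. The sum of the cosines $c$ over the reflections on $\Gamma_1$ is therefore at least $K^{-1}T-K$, for a constant $K$. Since
\[
\Big(\frac{c-\alpha}{c+\alpha}\Big)^2\le\exp\Big(-\frac{4\alpha c}{(1+\alpha)^2}\Big),
\]
the product of the reflection factors tends to zero uniformly as $T\to\infty$.

Let $\mathcal K'\subset T^*\Omega$ be a compact set of points whose whole backward trajectory is defined and transversal. By the transport law, $m_\Omega(\mathcal K')$ is at most the total mass of $m_\Omega$ times the supremum of these products, for every $T$. Hence $m_\Omega(\mathcal K')=0$.

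\textbf{Step 3: The returning wave is negligible.}
Let $\eps>0$. Condition (N), applied to the image of $m$ under $\eta\mapsto-\eta$, provides a compact set $\mathcal K\subset\mathbb S\Gamma_0$ with $m(\mathcal K)>1-\eps^2$ such that $(y,-\eta)$ is regular for all $(y,\eta)\in\mathcal K$. Step 2 applies to
\[
\mathcal K'=\{(y-s\eta,\eta):(y,\eta)\in\mathcal K,\ s\ge0,\ y-s\eta\in\supp\nabla\chi_0\}.
\]
Choose $a'\in\mathcal C_c^\infty(T^*\Omega;[0,1])$, equal to $1$ near $\mathcal K'$, with $\int a'^2\,\d m_\Omega<\eps^2$. Then choose $a\in\mathcal C_c^\infty(T^*\Gamma_0;[0,1])$, equal to $1$ on $\mathcal K$. We take its support so close to $\mathcal K$ that $a'=1$ near the part of $\ell^-(a)$ lying over $\supp\nabla\chi_0$.

By Proposition~\ref{prop:ext}, we may replace $u$ by $\Op(a')^*u$ in $\mathcal I(\Op(a)\theta)$, with a negligible error. Moreover,
\[
\limsup\om^{7/6}\|\Op(a')^*u\|\le\eps,\qquad\limsup\om\|\theta-\Op(a)\theta\|\le\eps .
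\]
Apply \eqref{eq:energy} to $\Op(a)\theta$ and to $\theta-\Op(a)\theta$. The only constants that depend on $a$ multiply the lower-order term $\om^{2/3}[\,\cdot\,]$. We obtain
\[
\limsup\om^{4/3}\big(|\mathcal I(\Op(a)\theta)|+|\mathcal I(\theta-\Op(a)\theta)|\big)\lesssim\eps,
\]
with a constant independent of $\eps$. Thus $\mathcal I(\theta)=o(\om^{-4/3})$.

\textbf{Step 4: Conclusion.}
By \eqref{eq:diss}, \eqref{eq:close} and \eqref{eq:apriori}, $\re(\A X,X)_\H=\alpha D^2+o(\om^{-1/3})$. Combining \eqref{eq:flux}, \eqref{eq:split} and \eqref{eq:dtn}, we find
\[
\om^{1/3}\re(\A X,X)_\H=\frac{\sqrt3\,\beta}{2}\,\om^2\re\ip{\Op(p)\theta}{\theta}+o(1)\longrightarrow\gamma(m)\in[\gamma_-,\gamma_+].\qedhere
\]
\end{proof}

We finish by showing that (N) is typical in the plane.

\begin{proposition}\label{prop:generic}
Fix a strictly convex body $\Ob\subset\R^2$. Give the $\mathcal C^\infty$ topology to the set of boundaries $\Gamma_1$ of strictly convex bodies that contain $\Ob$ in their interior. Then \textup{(N)} holds, in the region between $\partial\Ob$ and $\Gamma_1$, for a dense $G_\delta$ set of curves $\Gamma_1$.
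\end{proposition}

\begin{proof}
\textbf{Step 1: Reduction.}
Parametrize the two circles forming $\mathbb S\Gamma_0$ by arclength, $s\mapsto(y(s),y'(s))$. Reflections on $\Gamma_1$ are transversal, and they cannot accumulate in finite time because $\Gamma_1$ is smooth with positive curvature \cite{Hal77}. Let $T_k(\Gamma_1)$ be the set of $s$ whose trajectory touches $\Gamma_0$ tangentially, at a positive time, after at most $k$ reflections. Then (N) says that every $T_k$ has measure $|T_k|=0$, and $T_0$ is empty.

The condition $s\notin T_k(\Gamma_1)$ is open in $(s,\Gamma_1)$, so the set of curves with $|T_k|<\eps$ is open. By Baire's theorem and induction on $k$, it suffices to approximate a curve with $|T_{k-1}|=0$ by curves with $|T_k|<\eps$.

\textbf{Step 2: Choice of a perturbation.}
For $s\notin T_{k-1}$, the first $k$ reflection points $x_j(s)$ and their cosines $c_j(s)>0$ are smooth in $s$. We have $x_1\in\Gamma_1$, and $x_1'\ne0$ because $\kappa>0$. For a real $\phi\in\mathcal C^\infty(\Gamma_1)$, extended by zero to $\Gamma_0$, set
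\[
I_\phi(s)=2\sum_{j=1}^kc_j(s)\,\phi(x_j(s)).
\]
Given $s_0$, take $\phi\ge0$ vanishing at all the $x_j(s_0)$, with a nondegenerate zero at $x_1(s_0)$. Then $I_\phi''(s_0)>0$. So the common zeros of all the functions $I_\phi'$ are isolated.

Consequently there is a compact set $\Xi$, with complement of measure less than $\eps$, on which finitely many of the $I_\phi'$ have no common zero. By Fubini's theorem, some linear combination $\phi$ satisfies $I_\phi'\ne0$ almost everywhere on $\Xi$. Let $\Gamma_1^\lambda$ be the curve obtained by displacing $\Gamma_1$ by $\lambda\phi\nu$.

\textbf{Step 3: The perturbation removes tangencies.}
Let $s_0\in\Xi$ be a non-isolated point of $T_k(\Gamma_1)$ with $I_\phi'(s_0)\ne0$. For $x$ near $x_k(s_0)$, let $\sigma(x)$ be the smooth branch of parameters such that the segment from $x$ to $y(\sigma)$ has direction $y'(\sigma)$, chosen to match the tangency at $s_0$. The function $\Phi(x)=|x-y(\sigma(x))|-\sigma(x)$ has gradient $-y'(\sigma(x))$.

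For $(s,\lambda)$ near $(s_0,0)$, let $x_j$ be the reflection points for the curve $\Gamma_1^\lambda$, with $x_0=y(s)$. Let $\xi_k$ be the direction after the $k$-th reflection, and put $\mathbf e=\xi_k+\nabla\Phi(x_k)$. Locally, $s\in T_k(\Gamma_1^\lambda)$ if and only if $\mathbf e=0$. By the law of reflection, the function
\[
l(s,\lambda)=s+\sum_{j=1}^k|x_j-x_{j-1}|+\Phi(x_k)
\]
satisfies $\partial_sl=\mathbf e\cdot\partial_sx_k$, and also $\partial_\lambda l=I_\phi+\mathbf e\cdot\partial_\lambda x_k$ at $\lambda=0$. At $(s_0,0)$ we have $\mathbf e=\partial_s\mathbf e=0$, because $s_0$ is not isolated. Equality of the mixed derivatives gives $\partial_\lambda\mathbf e\cdot\partial_sx_k=I_\phi'(s_0)\ne0$. Thus $s_0\notin T_k(\Gamma_1^\lambda)$ for all small $\lambda\ne0$.

By openness, the same is true for each $s_0\notin T_k(\Gamma_1)$. It therefore holds for almost every $s_0\in\Xi$. By dominated convergence, $|T_k(\Gamma_1^\lambda)|<\eps$ for small $\lambda\ne0$.
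\end{proof}

\end{document}
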